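# Optimal Private Federated Optimization without Smoothness or Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning trains ReLU networks on devices that hold different data, are rarely available twice, and should not have to trust the server. We determine, up to logarithmic factors, how many such devices training requires. The losses are only assumed to be $G$-Lipschitz on $\mathbb R^d$, with initial gap $\Delta$. The goal is an $(\alpha,\beta)$-Goldstein stationary point, and everything the server sees must be $(\varepsilon,\delta)$-differentially private. Under mild conditions on the parameters,

$$\tilde\Theta\Big(\frac{\Delta G^2}{\alpha\beta^3}+\frac{\Delta G\sqrt d}{\varepsilon\alpha\beta^2}\Big)$$

one-time clients are necessary and sufficient. The upper bound improves both terms of the best known single-pass bound by a factor $\sqrt d$. It is attained by a new algorithm, **Fed**erated optimization with **R**eplay and **Q**uantization (FedRQ), in which each client computes one gradient and sends one message to a secure sum. The lower bound holds already in polylogarithmic dimension. It allows local steps, messages of any length, and a trusted aggregator with memory.

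## 1 Introduction

Federated optimization relies on local updates, momentum and quantization. Youn et al. (2022) combine all three in FedAQ and prove its convergence for smooth, strongly convex objectives with homogeneous data. Two of their three main experiments, however, train ReLU networks, whose losses are neither smooth nor convex. They close by asking for guarantees on non-convex functions and heterogeneous data, and by asking how much privacy remains when iterates are shared.

We study these questions together, in the cross-device setting where a client takes part only once. *How many clients are needed to optimize an arbitrary Lipschitz loss, if the server's whole view must be private?*

The standard target for such losses is a Goldstein stationary point, near which some average of gradients is small (Goldstein, 1977; Zhang et al., 2020). Without privacy, $\mathcal O(\Delta G^2/(\alpha\beta^3))$ samples suffice (Cutkosky et al., 2023). The known private single-pass methods smooth the loss by random perturbation and pay extra powers of the dimension for it (Zhang et al., 2024; Kornowski et al., 2025). We show that this payment can be avoided entirely.

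| Algorithm | Number of one-time clients | Trusted component |
|---|---|---|
| Cutkosky et al. (2023) with noisy minibatches | $\frac{\sqrt d}{\varepsilon\alpha\beta^3}$ | Secure sum |
| Zhang et al. (2024) | $\frac{d}{\alpha\beta^3}+\frac{d^{3/2}}{\varepsilon\alpha\beta^2}$ | Curator with memory |
| Kornowski et al. (2025) | $\frac{\sqrt d}{\alpha\beta^3}+\frac{d}{\varepsilon\alpha\beta^2}$ | Curator with memory |
| **FedRQ** (Theorem 4.1) | $\frac{1}{\alpha\beta^3}+\frac{\sqrt d}{\varepsilon\alpha\beta^2}$ | Secure sum |
| **Lower bound** (Theorem 5.1) | $\frac{1}{\alpha\beta^3}+\frac{\sqrt d}{\varepsilon\alpha\beta^2}$ | Any aggregator |

Table 1: Clients needed for an $(\alpha,\beta)$-stationary point, with $G=\Delta=1$ and logarithms omitted. The first row runs the non-private method on Gaussian-perturbed averages over $\tilde{\mathcal O}(\sqrt d/\varepsilon)$ clients.

Our contributions are the following.

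1. FedRQ spends $\tilde{\mathcal O}(G^2/\beta^2+G\sqrt d/(\varepsilon\beta))$ clients for each decrease of $\alpha\beta$ in the objective. This is the cost of privately estimating a single gradient to accuracy $\beta$. Clients keep no state, the noise is independent across rounds, and no privacy amplification is used. The number of rounds does not depend on $d$ or $\varepsilon$.
2. No protocol with one-time clients and a private transcript does better, up to logarithms. In particular, local updates, unquantized messages and correlated noise cannot improve the worst-case number of clients.

Earlier work, including the sources of the tools we use, is discussed in Appx. A.

## 2 Problem setup

There are $M$ clients. Client $m$ holds $z_m$, drawn independently from a population $\mathcal D$, and the objective is

$$\min_{w\in\mathbb R^d}F(w):=\mathbb E_{z\sim\mathcal D}[f(w;z)].$$

Here $z_m$ may be the client's entire dataset. Privacy therefore protects all of a client's data, and the losses of different clients need not resemble each other.

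### 2.1 Assumptions

**Assumption 2.1.** $f$ is jointly measurable, and $f(\cdot;z)$ is $G$-Lipschitz for every $z$.

**Assumption 2.2.** $F(0)-\inf F\le\Delta$.

Let $\partial F$ be the Clarke subdifferential, and let $\partial_\alpha F(w)=\operatorname{conv}\bigcup_{\|w'-w\|\le\alpha}\partial F(w')$. A point $w$ is *$(\alpha,\beta)$-stationary* if $\partial_\alpha F(w)$ contains a vector of norm at most $\beta$.

**Definition 2.3.** In a *one-time protocol*, the clients are served in order. Each reads the public transcript, makes at most $\tau$ adaptive value and gradient queries to its own loss, and passes one message to an aggregator. The aggregator may keep secret state and, after each client, append anything it knows to the transcript. The server may append randomized functions of the transcript, the last of which is the output.

The protocol is *$(\varepsilon,\delta)$-private* if the following holds for any two lists of $G$-Lipschitz losses that differ in one client: the laws $\mathbb P,\mathbb P'$ of the transcript satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for every event $E$.

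The lower bound covers this whole class. FedRQ uses $\tau=1$ and an aggregator that only reveals the modular sum of each round's messages, as in secure aggregation (Bonawitz et al., 2017).

### 2.2 Notation

We set $\nabla f(w;z)=0$ where the gradient does not exist, and write $g(w)=\mathbb E_z\nabla f(w;z)$. Then $\|g\|\le G$. By Rademacher's theorem, Fubini's theorem and dominated convergence, $g=\nabla F$ almost everywhere.

The server takes $T=RN$ steps, where $N=2^J$, and uses $K$ communication rounds. A *block of level $j$*, for $0\le j\le J$, is a set $\{a2^j+1,\dots,(a+1)2^j\}\subseteq[T]$ with $a$ an integer. Blocks of level $J$ are *windows*. A *right block* $I$ is the second half of a block one level up, and $I^-$ denotes the first half. We write $g_t=g(w_t)$ and $S_I=\sum_{t\in I}g_t$.

The discrete Gaussian $\mathcal N_{\mathbb Z}(a^2)$ gives each integer $k$ probability proportional to $e^{-k^2/(2a^2)}$.

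## 3 FedRQ algorithm

FedRQ has two components: (1) momentum at every time scale, maintained by replaying old iterates, and (2) quantized private summation. Pseudocode and parameters are in Appx. B.

### 3.1 Multi-scale momentum by replay

Imagine that the server could keep $J+1$ exact momentum buffers and move along their sum. Buffer $j$ would subtract each new gradient and be reset to Gaussian noise every $2^j$ steps. The individual buffers contain exact gradients, so they are not available. Their sum, however, can be regrouped so that every block of gradients is masked by the noise of a later reset.

The server therefore attaches a vector $Z_I$ to each block $I$ when that block begins, and updates

$$w_t=w_{t-1}+\eta\theta_tV_t,\qquad V_t=\sum_{I\ni t}Z_I,\tag{1}$$

where the $\theta_t$ are independent exponential variables of mean one.

If $I$ is a right block of level $j$, then $Z_I$ is a noisy estimate of $-(J-j)S_{I^-}$. The server obtains it by sending the old iterates $w_u$, $u\in I^-$, to new clients. For all other blocks, $Z_I$ is pure noise.

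### 3.2 Communication with quantization

The quantizer $Q$ rounds each coordinate at random to a neighboring point of $\gamma\mathbb Z$, so that $\mathbb E[Q(x)\mid x]=x$. Each client quantizes its gradient and adds a share of discrete Gaussian noise, as in Kairouz et al. (2021a). The server receives the sum and adds continuous Gaussian noise of the same variance. The total noise is then almost exactly Gaussian, which our analysis needs.

## 4 Convergence analysis

An analysis that uses only unbiasedness and variance would not suffice here. Every step of FedRQ injects fresh noise whose norm is of order $N\beta$, which is the tolerance for the gradient sum over a whole window.

We instead follow the imagined buffers. Let $p_I^{\rm out}$ be the final value of the buffer of block $I$, and let $s^2$ be the noise variance per coordinate. Our potential is

$$\Phi=\sum_I\big(a_I-1-\log a_I\big),\qquad a_I=\frac{\mathbb E\|p_I^{\rm out}\|^2}{s^2d}.\tag{2}$$

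The proof has three steps.

1. An energy identity bounds $\sum_I(a_I-1)$ from above (Proposition C.5). This alone says little about the few long blocks, because the many short blocks could contribute negative terms.
2. The updates preserve volume, so an entropy argument bounds $\sum_I\log a_I$ from below (Proposition C.6).
3. Every term of $\Phi$ is nonnegative, so the bound on $\Phi$ controls each level separately (Lemma C.3). A typical window then has a short path and a small average gradient.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\alpha>0$, $0<\beta\le G$, $0<\varepsilon\le1$ and $0<\delta\le\frac12$. Under the parameter set (3), FedRQ is $(\varepsilon,\delta)$-private and returns an $(\alpha,\beta)$-stationary point with probability at least $3/4$. With $J=\mathcal O(\log(2G/\beta))$, it uses*

$$M=\mathcal O\bigg(\Big(1+\frac{\Delta}{\alpha\beta}\Big)\Big(\frac{G^2}{\beta^2}J^6+\frac{G\sqrt{d\log(1/\delta)}}{\varepsilon\beta}J^4\Big)\bigg)$$

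*clients and $K=\mathcal O\big((1+\frac{\Delta}{\alpha\beta})\frac{G^2}{\beta^2}J^4\big)$ rounds. Each client computes one gradient and uploads $\mathcal O(\log M)$ bits per coordinate.*

**Corollary 4.2.** *Suppose also that $F$ has an $L_2$-Lipschitz Hessian. For $\alpha=\sqrt{2\beta/L_2}$, the output $\hat w$ satisfies $\|\nabla F(\hat w)\|\le2\beta$ with probability at least $3/4$, and*

$$M=\tilde{\mathcal O}\bigg(\Big(1+\frac{\Delta\sqrt{L_2}}{\beta^{3/2}}\Big)\Big(\frac{G^2}{\beta^2}+\frac{G\sqrt d}{\varepsilon\beta}\Big)\bigg).$$

## 5 Lower bound

Our hard instance contains about $\Delta/(\alpha\beta)$ hidden directions, called keys, which must be found in order. Finding a key is a mean estimation problem, and clients that leave before its turn reveal nothing about it.

Giving each key its own coordinates would divide the dimension by the number of keys and weaken the privacy term. We instead arrange the keys in a binary search tree in which nodes of equal height share coordinates. Each key then has dimension $d$ up to a logarithm, and the Lipschitz constant grows only polylogarithmically with the number of keys.

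**Theorem 5.1.** *There is a universal constant $C$ with the following property. Consider a one-time protocol with $M\ge1$ clients and $\tau\ge1$ queries per client. Suppose it returns an $(\alpha,\beta)$-stationary point with probability at least $1/4$ on every problem satisfying Assumptions 2.1 and 2.2. Put $H_0=\log_2\frac{\Delta}{\alpha\beta}$ and $\Gamma=H_0+\log_2(M\tau)$, and assume $\Delta\ge C\alpha\beta$ and $G\ge CH_0^2\beta$.*

*(a) If $d\ge C\Gamma^2$, then*
$$M\ge\frac{\Delta G^2}{CH_0^8\,\alpha\beta^3}.$$

*(b) If the protocol is $(\varepsilon,\delta)$-private with $\varepsilon\le1$, $\delta\le1/(100M^2)$ and $\varepsilon^2d\ge C\Gamma^3$, then*
$$M\ge\frac{\Delta G\sqrt d}{CH_0^7\,\varepsilon\alpha\beta^2}.$$

**Remark 5.2.** The two parts match the two terms of Theorem 4.1. The number of local queries enters only through $\log\tau$ in the condition on $d$. Polynomially many local steps therefore do not change the rate.

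# A Related works

Yuan and Ma (2020) accelerate federated averaging, and Youn et al. (2022) add unbiased quantization. Cheu et al. (2022) study private convex optimization with users who participate once. Kairouz et al. (2021b) use the tree mechanism of Dwork et al. (2010) to obtain privacy in one pass without amplification. FedRQ has the same dyadic structure, but measures each block with new clients, so no secret is carried between rounds.

Zhang et al. (2020) begin the finite-time study of Goldstein stationarity. Cutkosky et al. (2023) obtain the optimal non-private rate, with a lower bound that builds on Arjevani et al. (2023) and needs polynomially large dimension. The conversion used in Corollary 4.2 is theirs. Arora et al. (2023) treat private non-convex problems in which every sample loss is smooth. The closest works to ours are Zhang et al. (2024) and Kornowski et al. (2025). The latter also give a multi-pass algorithm, which can use fewer samples and lies outside Definition 2.3. Menart and Nikolov (2025) study lower bounds for convex optimization through private gradient oracles, a model related to ours.

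Several of our tools come from elsewhere. Exponential step lengths, and the identity they give in Proposition C.5, are due to Zhang and Cutkosky (2024). Sums of momentum buffers appear in Lucas et al. (2019), and Gaussian momentum resets in Andersen (1980). Proposition C.6 adapts a standard derivation of the second law of thermodynamics (see Esposito et al., 2010). The lower bound uses hidden cones as in Kornowski and Shamir (2022), and a tracing argument in the style of Dwork et al. (2015). To our knowledge, the replay implementation, its analysis through (2), and the search-tree instance are new.

# B Algorithm details

**Algorithm 1** Federated optimization with Replay and Quantization (FedRQ)

1. Draw $w_0\sim\mathcal N(0,\eta^2s^2\,\mathrm{Id})$.
2. For $t=1,\dots,T$:
   - For each block $I$ that starts at $t$ and is not a right block, draw $Z_I\sim\mathcal N(0,s^2\,\mathrm{Id})$.
   - If a right block $I$, of level $j$, starts at $t$, run one round:
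     - Recruit a set $C_I$ of $m_I=B(J-j)2^j$ new clients. Send each $w_u$, $u\in I^-$, to $B(J-j)$ of them.
     - Client $m$ receives $w^{(m)}$ and submits $Q(\nabla f(w^{(m)};z_m))/\gamma+X_m$ modulo $2^{d_{\rm quant}}$. The coordinates of $X_m$ are independent $\mathcal N_{\mathbb Z}(\nu^2/(\gamma^2m_I))$.
     - Decode the sum as a signed integer vector $Y_I$. Set $Z_I=-(\gamma Y_I+Y_I')/B$, where $Y_I'\sim\mathcal N(0,\nu^2\,\mathrm{Id})$.
   - Compute $w_t$ by (1).
3. Pick a uniformly random window $W$ and return $\hat w=\frac1N\sum_{t\in W}w_t$.

## B.1 Parameter set

Let $J$ be the least positive integer with $2^J\ge2400(J+1)^2G^2/\beta^2$, and set

$$
\begin{gathered}
N=2^J,\qquad R=\Big\lceil2400(J+1)^2\Big(1+\frac{\Delta}{\alpha\beta}\Big)\Big\rceil,\qquad\eta=\frac{2\alpha}{(J+1)^2N^2\beta},\qquad s=\frac{N\beta}{100\sqrt d},\\
B=\Big\lceil\frac{17G\sqrt{\log(2/\delta)}}{\varepsilon s}\Big\rceil,\qquad\nu=\frac{Bs}{\sqrt2},\qquad\gamma=\frac{G}{M^2},\qquad d_{\rm quant}=\lceil4\log_2M\rceil+3.
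\end{gathered}\tag{3}
$$

There are $T/2^{j+1}$ right blocks of level $j<J$, so

$$M=\tfrac14BTJ(J+1),\qquad K=T-R.\tag{4}$$

Since $M\ge BN\ge1700\sqrt{d\log(2/\delta)}$, we have

$$K\le M,\qquad d\le M^2,\qquad\delta\ge e^{-M^2},\qquad G\le\frac{12G\sqrt{\log(2/\delta)}}{\varepsilon}\le\nu\le MG.\tag{5}$$

In particular $\gamma\sqrt d\le G$, so every quantized gradient has norm at most $2G$.

# C Missing proofs for FedRQ

The *ideal run* is Algorithm 1 with

$$Z_I=\xi_I-\frac1B\sum_{m\in C_I}Q(\nabla f(w^{(m)};z_m)).$$

Here $C_I=\emptyset$ unless $I$ is a right block, and each $\xi_I\sim\mathcal N(0,s^2\,\mathrm{Id})$ is drawn independently of all other sources of randomness.

## C.1 Proof of Lemma C.1

**Lemma C.1.** *FedRQ is $(\varepsilon,\delta)$-private. It can be coupled with the ideal run so that their iterates and outputs agree with probability at least $49/50$.*

We first compare sums of discrete Gaussians with Gaussians. The first claim below is a form of a result of Kairouz et al. (2021a).

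**Proposition C.2.** *Let $X_1,\dots,X_m\sim\mathcal N_{\mathbb Z}(a^2)$ and $Y\sim\mathcal N(0,ma^2)$ be independent, with $a\ge1$. Put $\iota=8me^{-\pi^2a^2}$. In total variation, $\sum_iX_i$ is within $2\iota$ of $\mathcal N_{\mathbb Z}(ma^2)$, and $Y+\sum_iX_i$ is within $\iota$ of $\mathcal N(0,2ma^2)$.*

*Proof of Proposition C.2* Let $\varphi_c$ be the density of $\mathcal N(0,c^2)$. Poisson summation gives

$$\Theta_c(y):=\sum_{k\in\mathbb Z}\varphi_c(k-y)=1+2\sum_{n\ge1}e^{-2\pi^2c^2n^2}\cos(2\pi ny).$$

Hence $|\log\Theta_c|\le4e^{-\pi^2a^2}$ when $c^2\ge a^2/2$. For $b\ge a$ and $c^2=a^2b^2/(a^2+b^2)\ge a^2/2$, completing the square gives

$$\sum_{k\in\mathbb Z}\frac{\varphi_a(k)}{\Theta_a(0)}\varphi_b(x-k)=\varphi_{\sqrt{a^2+b^2}}(x)\,\frac{\Theta_c\big(a^2x/(a^2+b^2)\big)}{\Theta_a(0)}.$$

Add the $X_i$ one at a time. By induction, the density of $Y+\sum_iX_i$ is within a factor $e^{\pm\iota}$ of $\varphi_{a\sqrt{2m}}$. Likewise, the mass function of $\sum_iX_i$ is within $e^{\pm\iota}$ of $\varphi_{a\sqrt m}$, and so within $e^{\pm2\iota}$ of the mass function of $\mathcal N_{\mathbb Z}(ma^2)$. A density ratio of at least $e^{-x}$ implies total variation at most $x$. ∎

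*Proof of Lemma C.1* We use three published facts. The first two are from Canonne et al. (2020), and the third is from Bun and Steinke (2016).

- If $X\sim\mathcal N_{\mathbb Z}(a^2)$, then $\mathbb Ee^{tX}\le e^{t^2a^2/2}$.
- Adding independent $\mathcal N_{\mathbb Z}(a^2)$ coordinates to an integer vector of Euclidean sensitivity $D$ is $\rho$-zCDP (zero-concentrated differentially private) with $\rho=D^2/(2a^2)$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-differential privacy for every $\delta'\in(0,1)$.

By (5), each noise share has parameter $a^2\ge M^3$, so $\iota\le8Me^{-9M^3}$. Thus $2d\iota\le\delta/10$ and $Kd\iota\le1/100$.

Change one client's loss. Condition on the earlier rounds and on the quantized gradients of that client's round, using the same values in both runs for the other clients. The two sums differ by at most $4G$. With exact discrete Gaussian noise the round would be $(8G^2/\nu^2)$-zCDP, and hence $(\varepsilon,\delta/2)$-private by (5). By Proposition C.2, the actual noise raises $\delta/2$ by at most $(1+e)\delta/10<\delta/2$. Modular reduction and all later rounds are post-processing. This proves privacy.

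For the coupling, the noise does not depend on the run. By Proposition C.2, the total noise in every round can be made equal to $-B\xi_I$, except with probability $Kd\iota\le1/100$. The quantized gradients of a round sum to at most $2GM$ in each coordinate. A decoding error therefore requires client noise larger than $M^2G\ge M\nu$ in some coordinate. This has total probability at most $2Kd\,e^{-M^2/2}\le1/100$. ∎

## C.2 Proof of Lemma C.3

We now work with the ideal run. For a right block $I$ of level $j$, let

$$e_I=(J-j)S_{I^-}-\frac1B\sum_{m\in C_I}Q(\nabla f(w^{(m)};z_m)),$$

and let $e_I=0$ for other blocks. Given the past, $e_I$ is a sum of $m_I$ independent centered vectors, each with second moment at most $4G^2/B^2$. By (4),

$$\sum_I\mathbb E\|e_I\|^2\le\frac{4G^2M}{B^2}\le J(J+1)TG^2.\tag{6}$$

Define the buffer of block $I$ by

$$p_I^{\rm in}=\xi_I+e_I,\qquad p_{I,t}=p_I^{\rm in}-\sum_{u\in I,\ u<t}g_u,\qquad p_I^{\rm out}=p_I^{\rm in}-S_I.$$

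Since $\xi_I$ is independent of $e_I$, we have $\mathbb E\|p_I^{\rm in}\|^2=s^2d+\mathbb E\|e_I\|^2$.

**Lemma C.3.** *Let $A=N\beta/20$. At every level, the averages of $\mathbb E\|p_I^{\rm in}\|^2$ and of $\mathbb E\|p_I^{\rm out}\|^2$ over the blocks of that level are at most $A^2$.*

The proof rests on three propositions.

**Proposition C.4.** *For every $t$, $V_t=\sum_{I\ni t}p_{I,t}$.*

*Proof of Proposition C.4* Let $I_j$ be the block of level $j$ containing $t$. The set $\{u\in I_k:u<t\}$ is the disjoint union of the sets $I_j^-$, over those $j<k$ for which $I_j$ is a right block. Summing over $k=0,\dots,J$ counts each such $I_j^-$ exactly $J-j$ times. Therefore

$$\sum_{k=0}^Jp_{I_k,t}=\sum_{j=0}^Jp^{\rm in}_{I_j}-\sum_{j:\ I_j\text{ right}}(J-j)S_{I_j^-}=\sum_{j=0}^JZ_{I_j}.\tag{7}$$

∎

**Proposition C.5.** *With $a_I$ as in (2),*

$$s^2d\sum_I(a_I-1)\le\mathcal E:=\frac{2(\Delta+\alpha\beta)}{\eta}+(J+1)^2TG^2.$$

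*Proof of Proposition C.5* Condition on $w_{t-1}$ and $V_t$, and put $\phi(u)=F(w_{t-1}+u\eta V_t)$. This function is Lipschitz, so

$$\mathbb E[\phi(\theta_t)-\phi(0)]=\int_0^\infty\phi'(u)e^{-u}\,du=\mathbb E\phi'(\theta_t).$$

The iterate $w_t$ has a density, because $V_t$ contains the fresh Gaussian $\xi_{\{t\}}$. Almost surely, then, $F$ is differentiable at $w_t$ with gradient $g_t$. Removing the conditioning gives

$$\mathbb E[F(w_t)-F(w_{t-1})]=\eta\,\mathbb E\langle g_t,V_t\rangle.$$

For $t\in I$ we have $\|p_{I,t+1}\|^2-\|p_{I,t}\|^2=-2\langle g_t,p_{I,t}\rangle+\|g_t\|^2$. Sum this over all blocks $I$ and all $t\in I$, and apply Proposition C.4:

$$\sum_I\mathbb E\big[\|p_I^{\rm out}\|^2-\|p_I^{\rm in}\|^2\big]\le\frac2\eta\,\mathbb E[F(w_0)-F(w_T)]+(J+1)TG^2.$$

By (3), $\mathbb EF(w_0)-\inf F\le\Delta+G\eta s\sqrt d\le\Delta+\alpha\beta$. Adding (6) finishes the proof. ∎

**Proposition C.6.** $\sum_I\log a_I\ge-2R$.

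*Proof of Proposition C.6* Condition on $\theta=(\theta_1,\dots,\theta_T)$. Let $h$ denote differential entropy, and let $h_0=\frac d2\log(2\pi es^2)$. Consider the state

$$\Omega_t=\big(w_t,\ (p_{I,t+1})_{I:\ \min I\le t}\big),$$

which keeps the buffers of finished blocks. By Proposition C.4, $\Omega_t$ arises from $\Omega_{t-1}$ through three operations.

1. Append $p_I^{\rm in}=\xi_I+e_I$ for the blocks starting at $t$. The new $\xi_I$ are independent of $\Omega_{t-1}$ and the new $e_I$ jointly. Conditioning reduces entropy, so the chain rule shows that $h$ grows by at least $h_0$ per block.
2. Add $\eta\theta_t\sum_{I\ni t}p_I$ to the coordinate $w$.
3. Subtract $g(w)$ from each coordinate $p_I$ with $I\ni t$.

Operations 2 and 3 translate some coordinates by a measurable function of the others. They are bijections and preserve Lebesgue measure by Fubini's theorem, so they preserve entropy. No continuity of $g$ is needed. All these entropies are finite, being bounded below by induction and above by second moments.

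By subadditivity,

$$h(w_0)+\sum_Ih_0\le h(\Omega_T)\le h(w_T)+\sum_Ih(p_I^{\rm out}).$$

Apply $h(X)\le\frac d2\log(2\pi e\,\mathbb E\|X\|^2/d)$ to each term on the right. Averaging over $\theta$ and using Jensen's inequality gives

$$\sum_I\log a_I\ge-\log\frac{\mathbb E\|w_T\|^2}{\eta^2s^2d}.$$

A crude bound on $w_T$ is enough. Since $\sum_{j<J}(J-j)2^j\le2N$,

$$(\mathbb E\|V_t\|^2)^{1/2}\le(J+1)s\sqrt d+4GN=s\sqrt d\,\Big(J+1+\frac{400G}\beta\Big)\le\frac N2s\sqrt d.$$

As $\mathbb E\theta_t^2=2$, it follows that $(\mathbb E\|w_T\|^2)^{1/2}\le\eta s\sqrt d\,TN$. Finally, $\log(TN)\le\log R+2J\le R$. ∎

*Proof of Lemma C.3* Propositions C.5 and C.6 give $\Phi\le\mathcal E/(s^2d)+2R$. For $a>0$ we have $a-1-\log a\ge\max(0,\frac a2-1)$. Drop all terms of $\Phi$ outside the chosen level, which has at least $R$ blocks. The average of $\mathbb E\|p_I^{\rm out}\|^2$ over that level is then at most

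$$6s^2d+\frac{2\mathcal E}R=6s^2d+\frac{4(\Delta+\alpha\beta)}{\eta R}+2(J+1)^2NG^2.$$

By (3), each of the three terms on the right is at most $N^2\beta^2/1200$, so their sum is at most $A^2$. By (6), the average of $\mathbb E\|p_I^{\rm in}\|^2$ is at most $s^2d+\mathcal E/R\le A^2$. ∎

## C.3 Proof of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1* Privacy follows from Lemma C.1. The resource bounds follow from (3) and (4), because $N=\mathcal O(J^2G^2/\beta^2)$ and

$$BN\le N+\frac{1700\,G\sqrt{d\log(2/\delta)}}{\varepsilon\beta}.$$

In the ideal run, $S_I=p_I^{\rm in}-p_I^{\rm out}$. By Lemma C.3, the average of $\mathbb E\|S_I\|$ at each level is at most $2A$. Averaging (7) over $t$ gives

$$\frac1T\sum_t\mathbb E\|V_t\|\le(J+1)A+\sum_{j<J}(J-j)\,2A=(J+1)^2A.$$

For the random window $W$ we obtain

$$\mathbb E\Big\|\frac1N\sum_{t\in W}g_t\Big\|\le\frac{2A}N=\frac\beta{10},\qquad\mathbb E\sum_{t\in W}\|w_t-w_{t-1}\|\le\eta N(J+1)^2A=\frac\alpha{10}.$$

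By Markov's inequality, with probability at least $4/5$ the average gradient has norm at most $\beta$ and the path has length at most $\alpha$. In that case every $w_t$ with $t\in W$ lies within $\alpha$ of $\hat w$. Almost surely $g_t=\nabla F(w_t)\in\partial F(w_t)$, so $\hat w$ is $(\alpha,\beta)$-stationary. By Lemma C.1, FedRQ succeeds with probability at least $4/5-1/50\ge3/4$. ∎

*Proof of Corollary 4.2* On the same event, expand $\nabla F(w_t)$ around $\hat w$ and average over $t\in W$. The linear terms cancel, so $\|\nabla F(\hat w)\|\le\beta+L_2\alpha^2/2=2\beta$. ∎

# D Missing proofs for the lower bound

Fix an integer $H\ge1$, and put $P=2^H-1$ and $d_0=\lfloor d/H\rfloor$. Split $w$ into *registers* $y_1,\dots,y_H\in\mathbb R^{d_0}$, ignoring any remaining coordinates. Write $\hat x=x/\|x\|$, with $\hat0=0$. Let $u$ be the projection onto the unit ball.

Take the complete binary tree of height $H$. Number its leaves $0,\dots,P$ from left to right. Number its internal nodes $1,\dots,P$ so that leaf $i-1$ is the last leaf of the left subtree of node $i$, and leaf $i$ is the first leaf of its right subtree. Node $i$ has height $k(i)\in[H]$ and a nonzero key $v_i\in\mathbb R^{d_0}$. Its *gate* $\chi_i$ is defined by

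$$\psi_i(w)=\langle\hat v_i,y_{k(i)}\rangle-\tfrac12\|y_{k(i)}\|-\tfrac18,\qquad\chi_i(w)=\min\big\{1,\max\{0,2^{-k(i)}\psi_i(w)\}\big\}.$$

Let $c_0=0$ and $c_i=c_{i-1}+4\cdot2^{k(i)}$. For $z=(z_1,\dots,z_P)\in(\mathbb R^{d_0})^P$, give leaf $i-1$ the value $c_{i-1}+\langle z_i,u(y_{k(i)})\rangle$, and give leaf $P$ the value $c_P$. An internal node $i$ whose children have values $U_i^-$ (left) and $U_i^+$ (right) has value

$$U_i=(1-\chi_i)U_i^-+\chi_iU_i^+.$$

The loss is

$$f_v(w;z)=\frac14\sum_{k=1}^H\|y_k\|-U_{\rm root}(w;z).$$

It is affine in $z$. If $\mathbb Ez=v$, the objective is therefore $F_v=f_v(\cdot;v)$. We call $v$ *regular* if $\frac12\le\|v_i\|\le2$ for all $i$.

## D.1 Proof of Lemma D.1

**Lemma D.1.** *Let $v$ be regular and $\varrho=1/(1000H^3)$. Then $F_v(0)-\inf F_v\le5H2^H$, and every $(\varrho/4,1/100)$-stationary point $w$ of $F_v$ satisfies $\psi_P(w)>0$.*

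**Proposition D.2.** *If $\|z_i\|\le b$ for all $i$, the value of every vertex is $(6H^2+\frac52Hb)$-Lipschitz in $w$. This remains true if some gates are replaced by zero.*

*Proof of Proposition D.2* Leaf values are $b$-Lipschitz. Below a node $i$ of height $k$, the constants $c_l$ span an interval of length $\sum_{j=1}^k2^{k-j}\cdot4\cdot2^j=4k2^k$. Hence $|U_i^+-U_i^-|\le4k2^k+2b$. The gate is $\frac32 2^{-k}$-Lipschitz. Passing from the children to node $i$ therefore adds at most $\frac32(4k+b)$ to the Lipschitz constant. Summing over $k\le H$ gives the claim. ∎

*Proof of Lemma D.1* We have $F_v(0)=0$ and $F_v\ge-(4H2^H+2)$, which proves the first claim. For $z=v$, vertex values are $11H^2$-Lipschitz and $F_v$ is $12H^2$-Lipschitz. Moreover,

$$U_i^+-U_i^-\ge c_i-c_{i-1}-4\ge2\cdot2^{k(i)}.\tag{8}$$

Fix $w$ and walk down from the root. At node $i$, go left if $\psi_i(w)\le\varrho$, go right if $\psi_i(w)\ge2^{k(i)}-\varrho$, and otherwise stop. If the walk ends at leaf $P$, it went right at node $P$, so $\psi_P(w)>0$.

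In every other case we find a direction $D$ with $\|D\|\le2$ such that $\partial_DF_v(w')\le-0.04$ for almost every $w'$ with $\|w'-w\|<\varrho/2$. Null sets can be ignored when forming the Clarke subdifferential. Every element of $\partial_{\varrho/4}F_v(w)$ then has norm at least $0.02$, which proves the lemma.

Take such a $w'$ at which all the finitely many Lipschitz functions in the construction are differentiable. Each $\psi_i$ differs from its value at $w$ by less than $3\varrho/4$. At every node passed by the walk, the child not taken therefore has weight at most $\varrho$ at $w'$. Unroll the identity

$$\partial_DU_i=(1-\chi_i)\partial_DU_i^-+\chi_i\partial_DU_i^++(\partial_D\chi_i)(U_i^+-U_i^-)$$

along the walk. Suppose that $\partial_D\chi_i\ge0$ at all passed nodes, and that $\partial_DU_{\rm end}\ge0$ at the vertex where the walk ends. The gate terms are nonnegative by (8), and the branches not taken have total weight at most $H\varrho$. Thus

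$$\partial_DU_{\rm root}\ge(1-H\varrho)\,\partial_DU_{\rm end}-22H^3\varrho\ge0.999\,\partial_DU_{\rm end}-0.022.\tag{9}$$

In each case below, $D$ lies in a single register $y=y_{k(i)}$. The walk meets at most one node of each height, so $\chi_i$ is the only gate on it that can change.

*Case 1: the walk stops at node $i$.* Take $D=\hat v_i$. Then $\partial_D\chi_i\ge2^{-k(i)}/2$. Below node $i$, only leaf $i-1$ depends directly on $y$. Its derivative is nonnegative, because the Jacobian of $u$ is positive semidefinite. By (8), $\partial_DU_i\ge1$. So (9) gives $\partial_DF_v\le0.25-0.977$.

*Case 2: the walk ends at leaf $i-1$ for some $i\le P$, and $\|y\|\le3/4$.* Take $D=\hat v_i$. Then $\partial_D\psi_i\ge\frac12$, and the leaf has derivative $\|v_i\|\ge\frac12$. So (9) gives $\partial_DF_v\le0.25-0.477$.

*Case 3: the walk ends at leaf $i-1$ for some $i\le P$, and $\|y\|>3/4$.* The walk went left at node $i$, so

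$$\langle\hat v_i,\hat y\rangle\le\tfrac12+\tfrac43\big(\tfrac18+\varrho\big)\le0.668.$$

Take $D=\hat v_i-\hat y$. Let $y'$ be the same register of $w'$, and put $D'=\hat v_i-\hat y'$ and $r=\langle\hat v_i,\hat y'\rangle$. Then $\|D-D'\|\le4\varrho/3$ and $r\le0.67$. At $w'$,

$$\partial_{D'}\|y\|=r-1,\qquad\partial_{D'}\psi_i=\tfrac32(1-r)>0.$$

The leaf has derivative $\|v_i\|(1-r)$ along $D'$ if $\|y'\|<1$, and $\|v_i\|(1-r^2)/\|y'\|$ if $\|y'\|>1$. Both are nonnegative, so (9) gives $\partial_{D'}F_v\le-0.082+0.022$. Replacing $D'$ by $D$ adds at most $12H^2\cdot4\varrho/3\le0.016$. ∎

## D.2 Proof of Lemma D.3

Assume the hypotheses of Theorem 5.1. Let $H$ be the largest integer with $2\cdot10^6H^42^H\le\Delta/(\alpha\beta)$, and let $\lambda=G/(1700H^2\beta)$. For large $C$,

$$1\le H\le H_0,\qquad\lambda\ge32,\qquad d_0\ge\frac d{2H_0},\qquad M\tau P\le2^\Gamma.$$

We give the protocol the rescaled losses $w\mapsto\frac{400\alpha\beta}{\varrho}f_v\big(\frac{\varrho w}{4\alpha};z\big)$. If $\|z_i\|\le4\lambda$ for all $i$, then $f_v(\cdot;z)$ is $17H^2\lambda$-Lipschitz by Proposition D.2, so the rescaled loss is $G$-Lipschitz. For regular $v$, the rescaled objective has gap at most $\Delta$. Its $(\alpha,\beta)$-stationary points correspond to the $(\varrho/4,1/100)$-stationary points of $F_v$. We use unscaled coordinates from here on.

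Set

$$m_0=\lfloor\lambda^2/256\rfloor\ \text{ in part (a)},\qquad m_0=\lfloor\lambda\sqrt{d_0}/(16\varepsilon)\rfloor\ \text{ in part (b)},$$

and suppose that $M<Pm_0$. Regard the output as the only query of an extra client $M+1$. Divide the clients into consecutive groups $1,2,\dots$ of size $m_0$, the last possibly smaller. There are at most $P$ groups.

Draw all keys $v_j$ and all vectors $\xi_{m,j}$ independently from $\mathcal N(0,\mathrm{Id}/d_0)$. We use the standard bounds $\Pr(\|v_j\|>2)\le e^{-d_0/2}$ and $\Pr(\|v_j\|<\frac12)\le e^{-d_0/8}$.

In the *truncated run*, client $m$ of group $i$ holds $f_v(\cdot;z_m)$ with the gates $\chi_j$, $j\ge i$, replaced by zero. Here $z_{m,j}$ is the projection of $v_j+\lambda\xi_{m,j}$ onto the ball of radius $4\lambda$. This loss is $G$-Lipschitz after rescaling. Leaves $i,\dots,P$ have weight zero in it, so it is determined by $v_1,\dots,v_{i-1}$ and $z_{m,1},\dots,z_{m,i}$.

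Say that a query *finds key $j$* if $\langle v_j,\hat y_{k(j)}\rangle>1/4$.

**Lemma D.3.** *In the truncated run, with probability at least $19/20$, no client of any group $i$ finds a key $j\ge i$.*

*Proof of Lemma D.3* Fix a client $m$ of group $i$. Its queries are independent of $v_j$ for $j>i$, so it finds such a key with probability at most $\tau Pe^{-d_0/32}$.

For key $i$, drop the index $i$ from $v_i$ and $\xi_{b,i}$. Let $q_1,\dots,q_\tau$ be the vectors $\hat y_{k(i)}$ of the client's queries, padded with zeros. Let $\mathcal B$ be the set of clients of group $i$ up to and including $m$, and put

$$\omega=v-\frac1\lambda\sum_{b\in\mathcal B}\xi_b.$$

The queries depend on $v$ and the $\xi_b$ only through the vectors $v+\lambda\xi_b$, $b\in\mathcal B$. These are jointly Gaussian with $\omega$ and uncorrelated with it. Hence $\omega$ is independent of the queries. Its law is $\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma^2\le(1+m_0/\lambda^2)/d_0$. Let $p$ be the probability that the client finds key $i$.

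*Part (a).* Except with probability $e^{-d_0/2}$, we have $\|v-\omega\|\le2\sqrt{m_0}/\lambda\le1/8$. Finding the key then requires $\langle q_t,\omega\rangle>1/8$ for some $t$. Since $\sigma^2\le2/d_0$,

$$p\le e^{-d_0/2}+\tau e^{-d_0/256}.$$

*Part (b).* Let $q$ be the first $q_t$ with $\langle q_t,v\rangle>1/4$, or zero if there is none. Then

$$\frac p4\le\mathbb E\langle q,v\rangle=\mathbb E\langle q,\omega\rangle+\frac1\lambda\sum_{b\in\mathcal B}\mathbb E\langle q,\xi_b\rangle.\tag{10}$$

Here $\sigma^2\le2/(\varepsilon\sqrt{d_0})\le1$, so

$$\mathbb E\langle q,\omega\rangle\le\frac p{16}+\sum_t\mathbb E\big(\langle q_t,\omega\rangle-\tfrac1{16}\big)_+\le\frac p{16}+\tau e^{-\varepsilon\sqrt{d_0}/1024}.$$

For $b=m$, splitting on the event $\|\xi_m\|>2$ and using Cauchy–Schwarz gives $\mathbb E\langle q,\xi_m\rangle\le2p+e^{-d_0/4}$.

For $b\ne m$, let $q'$ be the counterpart of $q$ in a run where $\xi_b$ is replaced by an independent copy. Condition on all keys, all noise vectors and the copy. The two lists of losses then differ only at client $b$. Both $q$ and $q'$ arise by the same randomized post-processing of the transcript that client $m$ reads, so the privacy inequality holds between them.

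Put $X=\langle q,\xi_b\rangle$ and $X'=\langle q',\xi_b\rangle$. Integrate the privacy inequality over thresholds in $[0,\|\xi_b\|]$, remove the conditioning, and use $\mathbb E\|\xi_b\|\le1$. This gives

$$\mathbb EX_+\le e^\varepsilon\,\mathbb EX'_++\delta,\qquad\mathbb EX_-\ge e^{-\varepsilon}\,\mathbb EX'_--\delta.$$

The vector $q'$ is independent of $\xi_b$, has norm one with probability $p$, and is zero otherwise. Therefore $\mathbb EX'_\pm=p/\sqrt{2\pi d_0}$. Since $\varepsilon\le1$, we get $\mathbb EX\le\varepsilon p/\sqrt{d_0}+2\delta$.

There are at most $\min(m_0,M)$ such clients $b$, so together they contribute at most $p/16+M\delta/16$ to (10). The term $b=m$ contributes at most $p/16+e^{-d_0/4}$. Rearranging (10) yields

$$p\le M\delta+16\tau e^{-\varepsilon\sqrt{d_0}/1024}+16e^{-d_0/4}.$$

Finally, sum over the $M+1$ clients. In part (b), the terms $M\delta$ add up to at most $1/50$. We have $d_0\ge C\Gamma/2$ in both parts, and $\varepsilon\sqrt{d_0}\ge\Gamma\sqrt{C/2}$ in part (b). Since $M\tau P\le2^\Gamma$, all exponential terms add up to at most $1/50$ for large $C$. ∎

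## D.3 Proof of Theorem 5.1

Continue to suppose that $M<Pm_0$. For regular $v$, give client $m$ the untruncated loss with

$$z_{m,j}=v_j+\lambda\xi_{m,j}\mathbf 1\{\|\xi_{m,j}\|\le2\}.$$

Given $v$, these samples are i.i.d. with mean $v$, and $\|z_{m,j}\|\le4\lambda$. They define a problem satisfying Assumptions 2.1 and 2.2. Run the protocol on it with the same coins as in the truncated run.

For large $C$, with probability at least $19/20$, $v$ is regular and all $\|\xi_{m,j}\|\le2$. Suppose this event and the event of Lemma D.3 both occur. A query that does not find key $j$ has $\langle\hat v_j,\hat y_{k(j)}\rangle\le1/2$, and hence $\psi_j\le-1/8$. So $\chi_j$ vanishes near that query. By induction over the queries, the two runs receive the same answers and have the same output. That output has $\psi_P<0$, so it is not stationary by Lemma D.1.

Thus the probability that $v$ is regular and the protocol succeeds is at most $1/10$. For some regular $v$, the success probability is at most $2/19<1/4$, a contradiction. Hence $M\ge Pm_0$.

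By the maximality of $H$, $P=\Omega(\Delta/(\alpha\beta H_0^4))$. Also, $m_0=\Omega(G^2/(H_0^4\beta^2))$ in part (a), and $m_0=\Omega(G\sqrt d/(H_0^{5/2}\varepsilon\beta))$ in part (b). Both bounds follow. ∎

# E Discussion

For one-time clients with arbitrary Lipschitz losses, each decrease of $\alpha\beta$ in the objective costs one private mean estimation, up to logarithms. FedRQ reaches this cost with one gradient per client and a secure sum.

The lower bound requires the whole transcript to be private. It does not apply to a trusted curator that hides its iterates, or to algorithms that revisit clients. We have not shown that the number of rounds or the message length of FedRQ is optimal. Its constants and logarithmic factors are not optimized, and it has not been tested experimentally. A natural next question is the exact trade-off when each client may return a limited number of times.
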